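# Learning a Template Hidden in a Long Sequence: Exact Bayes Risk and a Low-Degree Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ training sequences has $L$ tokens in $\mathbb R^d$. All tokens are Gaussian noise, except that one token per sequence, at an unknown position, is shifted by $a\theta$. We determine how many sequences are needed to estimate the template $\theta$ as $L$ grows. The Bayes risk is given by a one-dimensional variational formula, which we prove without any polynomial relation between $L$ and $d$. For $a^2=2\beta\ln L$ with $0<\beta<1$, the token cannot be located even when $\theta$ is known. The risk nevertheless falls from $1$ to $0$ at a sharp threshold, which we find with its leading constant. The threshold is $dL^{1-2\beta+o(1)}$ for $\beta\le1/3$ and $dL^{(1-\beta)^2/(4\beta)+o(1)}$ for $\beta\ge1/3$. For $\beta>1$, the optimal probability of locating the token in a new sequence jumps from $0$ to $1$ at an explicit multiple of $d/\ln L$. In contrast, low-degree polynomial estimators of $\theta$ need $dL^{1-o(1)}$ sequences for every $\beta$.

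## 1 Introduction

A standard explanation for the success of attention and of convolution with pooling is that they can find a small informative part of a large input. The usual model plants a fixed vector in a random patch or token and fills the rest with Gaussian noise. Examples are the dynamic signal distribution of Lahoti et al. (2024), the sparse-token task of Barnfield et al. (2025), and the inputs of single-location regression (Marion et al., 2025; Duranthon et al., 2025).

When the planted vector is known, long sequences are well understood. Selecting the token best aligned with it works at signal strength of order $\sqrt{\ln L}$, while averaging the tokens needs order $\sqrt L$. The cost of *learning* the vector is much less clear. To our knowledge, exact analyses keep $L$ fixed with $n$ proportional to $d$, and analyses with growing $L$ give bounds for particular architectures or use the population risk. The elementary bounds differ by a factor $L$: order $d/a^2$ sequences are needed even if the positions are revealed, and order $dL/a^2$ suffice by averaging.

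We close this gap. Let
$$
\kappa(s)=\mathrm{KL}\Big(\frac1L\sum_{\ell=1}^L N(\sqrt s\,\mathbf e_\ell,I_L)\ \Big\|\ N(0,I_L)\Big).
$$
Under the conditions of Theorem 3.1, the Bayes risk is asymptotically $1-q$, where $q\in[0,1)$ maximizes
$$
\Psi(q)=\frac nd\,\kappa(a^2q)+\frac{q+\ln(1-q)}2. \tag{1}
$$
Formulas of this type are known for rank-one matrix estimation at bounded aspect ratio. Our data matrix is $nL\times d$, and $L$ may exceed every power of $d$. The usual proofs then have error terms much larger than $\Psi$.

Our results are as follows.

1. **A formula valid for every sequence length** (Theorem 3.1). Its error is governed by the information that the sequences carry, rather than by their total signal energy. It also covers several informative tokens per sequence.
2. **Sharp thresholds** (Theorem 4.2, Corollary 4.3). We obtain the limiting risk curves for fixed $a$ and for $\beta>1$. Between these regimes there is an all-or-nothing transition at $n=d\ln a/\kappa(a^2)$.
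3. **A low-degree lower bound** (Theorem 5.1). Well below $n=dL/a^4$, and for $d$ well above $a^4$, low-degree polynomials do asymptotically no better than averaging the tokens.

The proofs are in the appendices, and Appendix A describes how they fit together.

**Related work.** The closest formulas are those of Miolane (2017) for fixed priors and of Barbier and Macris (2019b) for a sparse factor. We use the adaptive interpolation method of Barbier and Macris (2019a). For a template hidden by a cyclic shift, Romanov et al. (2021) found a transition at the signal strength corresponding to $\beta=1$, with lower bounds on sample complexity below it. Appendix B gives further comparisons.

## 2 Background: Hidden Tokens and Gaussian Channels

**Model.** Draw $\theta\sim N(0,I_d/d)$. We observe
$$
X_i=a\,e_i\theta^{\top}+Z_i\in\mathbb R^{L\times d},\qquad i=1,\dots,n.
$$
The rows of $X_i$ are its tokens, the $Z_i$ have standard Gaussian entries, and $a>0$ is known. The *patterns* $e_i\in\mathbb R^L$ are i.i.d. and unobserved. The template, patterns and noise are independent.

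In the *single-token model*, $e_i$ is a uniformly random standard basis vector. Multiplying each input of Lahoti et al. (2024) by its label and rescaling gives this model, with $1/a$ as their noise level and a unit template in place of a Gaussian one.

Theorem 3.1 allows any *symmetric pattern*: $e_i$ is uniform on the orbit of a nonnegative unit vector under a group of permutations of the $L$ positions. Examples are $k$ informative tokens at random positions, or a run of $k$ tokens at a random cyclic offset. In general,
$$
\kappa(s)=\mathrm{KL}\big(\mathcal L(\sqrt s\,e_1+G)\,\|\,\mathcal L(G)\big).
$$
Throughout, $G$ denotes a standard Gaussian vector or scalar, and $C$ denotes a universal constant that may change from line to line. The Bayes risk is
$$
\mathrm{MMSE}=\mathbf E\,|\theta-\mathbf E[\theta\mid X]|^2\in[0,1].
$$

**Gaussian channels.** Suppose jointly distributed vectors with finite fourth moments are observed in independent Gaussian noise, and one observation is $\sqrt r\,V+G$. Let $\mathcal O$ denote all observations, and let $\mathcal K$ be the KL divergence of their law from pure noise. For any further vector $V'$ with finite fourth moment, independent of the noise,
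$$
\partial_r\mathcal K=\tfrac12\mathbf E\,|\mathbf E[V\mid\mathcal O]|^2,\qquad
\partial_r\mathbf E\,|\mathbf E[V'\mid\mathcal O]|^2=\mathbf E\,\|\mathrm{Cov}(V',V\mid\mathcal O)\|_F^2. \tag{2}
$$
These are the I-MMSE identity and its derivative (Guo et al., 2005; Payaró and Palomar, 2009).

A *replica* is a draw from the posterior. Given $\mathcal O$, the true signal and its replicas are i.i.d.

## 3 Main Theorem

Define
$$
\Lambda=1+\frac{2na^2}{d}\,\kappa'(a^2).
$$
For $\eta>0$, let $q_-(\eta)$ and $q_+(\eta)$ be the smallest and largest $q\in[0,1)$ with $\Psi(q)\ge\max\Psi-\eta$.

**Theorem 3.1.** *For every symmetric pattern, all $n$ and $L$, and all $d\ge\max\{a^4,256\}$,*
$$
\Big|\frac1d\mathrm{KL}\big(\mathcal L(X)\,\|\,\mathcal L(Z)\big)-\max_{0\le q<1}\Psi(q)\Big|\le C\Lambda d^{-1/20}.
$$
*If in addition $d\to\infty$ and $\Lambda=d^{o(1)}$, then for each fixed $\eta>0$,*
$$
q_-(\eta)-o(1)\ \le\ 1-\mathrm{MMSE}\ \le\ q_+(\eta)+o(1).
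$$

### 3.1 Interpretation

**Size of the error.** The total signal-to-noise ratio $na^2/d$ can be polynomial in $L$ at the learning threshold. The parameter $\Lambda$ multiplies it by $2\kappa'(a^2)$. In the single-token model, this factor is the probability that a posterior guess of the position is correct when a unit template is known. At every threshold in Section 4 we have $\Lambda=O(1+a^2\ln(2+a))$.

**A check.** For $L=1$ the position is known and $\kappa(s)=s/2$. Maximizing (1) gives the familiar risk $1/(1+na^2/d)$.

**The main estimate.** The interpolation error involves the number of sequences on which a replica guesses the right position. Its moments can only increase if $\theta$ is revealed, and after that the sequences are independent. This replaces the worst-case count $n$ by about $2n\kappa'(a^2)$. The same estimate controls the variance of the log-likelihood ratio.

## 4 Asymptotic Analysis

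Sections 4–6 concern the single-token model. To evaluate (1), we need $\kappa$ up to a vanishing *relative* error. Put
$$
f_L(s)=\mathbf E\,\frac1{1+Le^{-s/2-\sqrt sG}}.
$$

**Theorem 4.1.** *Fix $c\in(0,1)$. As $L\to\infty$, uniformly over $0<s\le2(1-c)\ln L$,*
$$
\kappa'(s)=\big(\tfrac12+o(1)\big)f_L(s).
$$
*For large $L$, $f_L'(s)\ge(c/36)f_L(s)$ on the same range. For all $s$ and $L$,*
$$
(s/2-\ln L)_+\le\kappa(s)\le(s/2-\ln L)_++\sqrt s+1. \tag{3}
$$

**Theorem 4.2.** *Let $d,L\to\infty$.*

*(a) **Fixed signal.** Suppose $a$ is fixed and $n/(dL)\to\alpha\in(0,\infty)$. If*
$$
\alpha(e^{a^2q}-1)+q+\ln(1-q)
$$
*has a unique maximizer $q^*$, then $\mathrm{MMSE}\to1-q^*$. For $a\le2$, the maximizer is unique and continuous in $\alpha$. For $a>2$, it is unique except at one value of $\alpha$, where it jumps.*

*(b) **Growing signal below the location threshold.** Suppose $a\to\infty$, $a=d^{o(1)}$, and $a^2\le2(1-c)\ln L$ for a fixed $c>0$. Put*
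$$
n_c=\frac{d\ln a}{\kappa(a^2)}.
$$
*For each fixed $\zeta\in(0,1)$, $\mathrm{MMSE}\to1$ if $n\le(1-\zeta)n_c$, and $\mathrm{MMSE}\to0$ if $n\ge(1+\zeta)n_c$.*

*(c) **Signal above the location threshold.** Suppose $a^4\le d$, $a^2/(2\ln L)\to\beta\in(1,\infty]$, and $na^2/d\to\alpha\in(0,\infty)$. Let $\alpha_\beta$ be the positive root of*
$$
\ln(1+\alpha)=\alpha(1-1/\beta),
$$
*with $\alpha_\infty=0$. Let $P_{\rm loc}$ be the optimal probability of finding the informative position in a new sequence, given the training data. Then*
$$
(\mathrm{MMSE},P_{\rm loc})\longrightarrow
\begin{cases}(1,\ 0),&\alpha<\alpha_\beta,\\[2pt] \big(\tfrac1{1+\alpha},\ 1\big),&\alpha>\alpha_\beta.\end{cases}
$$

Above the threshold in (c), the risk is asymptotically the same as if all positions had been revealed.

**Corollary 4.3.** *Let $a^2=2\beta\ln L$ with fixed $\beta\in(0,1)$, and put $\lambda=(1-\beta)/(2\beta)$. Then*
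$$
n_c\sim d\ln\ln L\cdot
\begin{cases}
L^{1-2\beta},&\beta<1/3,\\[2pt]
2L^{1/3},&\beta=1/3,\\[2pt]
\lambda(1+\lambda)\sin(\pi\lambda)\sqrt{\dfrac{\beta\ln L}{\pi}}\;L^{(1-\beta)^2/(4\beta)},&\beta>1/3.
\end{cases}
$$

The change at $\beta=1/3$ reflects where the information comes from. Below it, many sequences each change the likelihood slightly. Above it, rare sequences with an unusually large informative token dominate.

## 5 Low-Degree Estimators

Let $\mathrm{MMSE}_{\le D}$ be the smallest risk of an estimator whose coordinates are polynomials of degree at most $D$ in $X$. Put
$$
\gamma=\frac{a^2n}{dL},\qquad \xi=\frac{2D^6a^4\max\{n,L\}}{dL}.
$$

**Theorem 5.1.** *If $D\ge1$ and $\xi<1$, then*
$$
\frac{\gamma}{1+\gamma}\le1-\mathrm{MMSE}_{\le D}\le\frac{\gamma}{1-\xi}.
$$
*For all parameters, a multiple of the average of the $nL$ tokens has risk $1/(1+\gamma)$.*

This is an unconditional statement about polynomials. For general polynomial-time algorithms it is only evidence of hardness.

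## 6 Concrete Parameter Settings

Take $a^2=2\beta\ln L$, $\ln L=d^{o(1)}$ and $D=\min\{d,L\}^{o(1)}$. If $n\le dL^{1-c}$ for a fixed $c>0$, then $\gamma,\xi\to0$, so $\mathrm{MMSE}_{\le D}\to1$. Averaging succeeds once $n\gg dL/\ln L$. The table compares this with the statistical thresholds.

| $\beta$ | Statistical threshold, up to a factor $1+o(1)$ | Low-degree threshold |
|---|---|---|
| $1/4$ | $dL^{1/2}\ln\ln L$ | $dL^{1-o(1)}$ |
| $1/3$ | $2dL^{1/3}\ln\ln L$ | $dL^{1-o(1)}$ |
| $1/2$ | $\frac34\,dL^{1/8}\sqrt{\ln L/(2\pi)}\,\ln\ln L$ | $dL^{1-o(1)}$ |
| $2$ | $\alpha_2d/(4\ln L)$, with $\alpha_2\approx2.51$ | $dL^{1-o(1)}$ |

In the last row, the Bayes risk jumps from $1$ to about $0.28$ at the threshold. Low-degree estimators need almost $L$ times as much data.

## 7 Conclusion

The sample complexity of learning a hidden template is determined by one scalar divergence, even when the sequence length is superpolynomial in the dimension. For every $\beta>0$, the optimal estimator saves a power of $L$ over averaging, and low-degree estimators do not.

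Three questions remain open. We have not evaluated (1) in the critical window around $\beta=1$. We have not treated the regression label of single-location regression, which introduces a second unknown direction. Finally, the factor $D^6$ in Theorem 5.1 leaves the leading constant of the low-degree threshold undetermined.

---

# Supplementary Materials

## A Appendix Outline

Appendices C–E prove Theorem 3.1 for any symmetric pattern. Appendix C introduces an interpolating model and bounds its moments in terms of $\Lambda$. Appendix D proves concentration of the overlap between the template and a replica. Appendix E derives the variational formula and then the risk.

Appendix F evaluates $\kappa$ and proves the results of Section 4. Appendix G proves Theorem 5.1 and is independent of the other proofs.

## B Related Work

**Hidden patches and tokens.** Lahoti et al. (2024) separate convolutional, locally connected and fully connected networks, with upper bounds at low noise. Marion et al. (2025) study the population risk of an attention layer. Barnfield et al. (2025) study representation as $L\to\infty$ and training in a high-dimensional limit. Duranthon et al. (2025) and Catteau et al. (2026) analyze supervised attention with $n$ proportional to $d$. Theorem 4.2(a) and (b) concern sample sizes beyond that scaling.

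**Rank-one estimation.** The form of (1) is the replica-symmetric formula for rectangular matrices (Miolane, 2017). Barbier and Macris (2019b) and Barbier et al. (2020) allow vanishing sparsity and obtain all-or-nothing laws at bounded aspect ratio. Niles-Weed and Zadik (2020) obtain such laws for sparse tensors. The interpolation paths in Appendix E follow the method of Barbier and Macris (2019a). The continuous side channel in Appendix D is stochastic localization, in the form described by El Alaoui and Montanari (2022). Our additions are the error control through $\Lambda$ and the argument that recovers the vector risk without side information.

**Mixtures.** Romanov et al. (2021, 2022) relate learning at the labeled rate to decodability of the latent variable. Their lower bound for multi-reference alignment contains the counterpart of the factor $L^{1-2\beta}$.

**The scalar pair.** The two distributions defining $\kappa$ also occur in privacy accounting. Van Dijk and Ertan (2026) analyze their trade-off function by separating the shifted coordinate from an average of $L-1$ null lognormal variables. At fixed $s$ they obtain a Gaussian limit with variance coefficient $e^s-1$. Appendix F uses this separation, with $s$ allowed to grow like $\ln L$.

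**Low-degree bounds.** We use the cumulant bound of Schramm and Wein (2022). Conditioning on latent labels to simplify its cumulants is a technique of Even et al. (2025). Carpentier and Verzelen (2026) study the related problem of clustering with many groups.

## C The Interpolating Model

In Appendices C–E we assume $d\ge\max\{a^4,256\}$.

**Proposition C.1.** *Let $e'$ be a replica of $e$ given $\sqrt s\,e+G$. Then $2\kappa'(s)=\mathbf E[e\cdot e']$ and $0\le\kappa''\le\kappa'$. Consequently, for $s,h\ge0$,*
$$
\kappa'(s+h)\le\exp(h)\,\kappa'(s),\qquad \kappa(s)\ge(1-\exp(-s))\,\kappa'(s). \tag{4}
$$

*Proof.* The first identity is (2). The posterior covariance lies between $0$ and the posterior mean of $ee^\top$ in the semidefinite order. Since $0\le e\cdot e'\le1$, identity (2) gives
$$
0\le2\kappa''(s)\le\mathbf E(e\cdot e')^2\le\mathbf E[e\cdot e'].
$$
Integrating gives (4). ∎

Stack the patterns into $u\in\mathbb R^{nL}$. For $t,s,y\ge0$ with $t+y\le1$, consider the observations
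$$
\sqrt t\,a\,u\theta^\top+Z,\qquad \sqrt{sd}\,\theta+Z',\qquad a\sqrt y\,u+Z'',
$$
with independent standard Gaussian noise. The original model is $(t,s,y)=(1,0,0)$.

Let $\ell$ be the log-likelihood ratio of these observations against pure noise, and let $F(t,s,y)=\mathbf E\ell/d$. For a replica $(u',\theta')$, put
$$
Q=\theta\cdot\theta',\qquad R=\frac{a^2}d\,u\cdot u'\ge0,\qquad q(t,s,y)=\mathbf EQ\in[0,1].
$$
By (2),
$$
\partial_tF=\tfrac12\mathbf E[RQ],\qquad\partial_sF=\tfrac12\mathbf EQ,\qquad\partial_yF=\tfrac12\mathbf ER. \tag{5}
$$
Also by (2), these three expectations are nondecreasing and Lipschitz in each parameter. At $t=0$,
$$
F(0,s,y)=\psi(s)+A(y),\qquad\psi(s)=\frac{s-\ln(1+s)}2,\qquad A(y)=\frac nd\kappa(a^2y).
$$
Both $\psi$ and $A$ are convex. We have $0\le\psi'\le1/2$, and $0\le A'\le\Lambda/2$ on $[0,1]$.

**Proposition C.2.** *We have $\|Q\|_4\le C$, $\|R\|_4\le C\Lambda$ and $\mathrm{Var}\,\ell\le C(\Lambda+s)^2d$.*

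*Proof.* The first bound holds because $\theta$ and $\theta'$ both have law $N(0,I_d/d)$.

For the second, write
$$
\mathbf E(u\cdot u')^4=\mathbf E\,|\mathbf E[u^{\otimes4}\mid\mathcal O]|^2.
$$
By Jensen's inequality, this can only increase if $\theta$ is added to $\mathcal O$. Given $\theta$, the patterns are observed through independent Gaussian channels of strength $a^2(t|\theta|^2+y)$. The overlap $u\cdot u'$ is then a sum of $n$ i.i.d. variables in $[0,1]$. By Proposition C.1, their mean is
$$
\rho=2\kappa'\big(a^2(t|\theta|^2+y)\big)\le2\kappa'(a^2)\exp\big(a^2(|\theta|^2-1)_+\big).
$$
The conditional fourth moment of the sum is at most $C(1+n\rho)^4$.

Now use $\mathbf E\exp(h(\chi_d^2-d))\le\exp(2dh^2)$ for $0\le h\le1/4$, with $h=4a^2/d$. It gives $\|\rho\|_4\le C\kappa'(a^2)$. Therefore
$$
\|R\|_4\le C\frac{a^2}d\big(1+n\kappa'(a^2)\big)\le C\Lambda.
$$

For the variance, symmetry of the pattern makes the conditional law of $\ell$ given $u$ independent of $u$. We can thus apply the Gaussian Poincaré inequality in $(Z,Z',Z'',\sqrt d\,\theta)$ with $u$ fixed. The log-likelihood of a candidate $(u',\theta')$ depends on the true $\theta$ only through the term
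$$
d\,(tR+s)\,\theta\cdot\theta'. \tag{6}
$$
Differentiating in the noise and in $\theta$ gives
$$
\mathrm{Var}\,\ell\le d\,\mathbf E[tRQ+sQ+yR]+d\,\mathbf E\big[(tR+s)^2|\theta'|^2\big].
$$
Hölder's inequality and the first two bounds finish the proof. ∎

**Proposition C.3.** *If $\theta''$ comes from a second replica, then*
$$
\mathbf EQ=\mathbf E\big[(tR+s)\,(|\theta'|^2-\theta'\cdot\theta'')\big]. \tag{7}
$$

*Proof.* Let $m=\mathbf E[\theta\mid\mathcal O]$. Gaussian integration by parts in $\theta$, with $u$ and the noise fixed, gives
$$
\mathbf EQ=\mathbf E[\theta\cdot m]=\frac1d\sum_j\mathbf E\,\frac{\partial m_j}{\partial\theta_j}.
$$
By (6), $\partial m_j/\partial\theta_j$ is the posterior covariance of $\theta_j'$ and $d(tR+s)\theta_j'$. Summing over $j$ gives (7). ∎

## D Concentration of the Overlap

Set $\varepsilon=\Lambda d^{-1/20}$ and $\delta=\Lambda d^{-7/20}$. At a point $(t,s,y)$, write $q=q(t,s,y)$ and define
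$$
\omega=\sqrt{q(t,s+\delta,y)-q}+\frac{\Lambda+s}{\delta\sqrt d}+\Big(\frac{\partial_sq}d\Big)^{1/4}.
$$

**Proposition D.1.** *Let $\mathcal G$ be any sub-$\sigma$-field of the observations at $(t,s,y)$, and let $\tilde\theta$ be a replica of $\theta$ given $\mathcal G$. Then*
$$
\|(\theta\cdot\tilde\theta-q)_+\|_2\le C\omega^{1/3}.
$$
*For the full observations, $\|Q-q\|_2\le C\omega^{1/3}$.*

*Proof.* Realize the second observation as the process $r\theta+B_r$ at time $r=sd$, where $B$ is a Brownian motion. Let $m_r$ and $\ell_r$ be the posterior mean and log-likelihood ratio at time $r$. Itô's formula gives
$$
d\ell_r=m_r\cdot d\widehat B_r+\tfrac12|m_r|^2\,dr,
$$
where $\widehat B$ is the innovation Brownian motion.

Let $M$ be the average of $|m_r|^2$ over $r\in[sd,(s+\delta)d]$. The increment of $\ell_r$ over this interval is $\delta dM/2$ plus a martingale increment of variance at most $\delta d$. Since $\delta\le\Lambda$, Proposition C.2 yields
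$$
\sqrt{\mathrm{Var}\,M}\le\frac{C(\Lambda+s)}{\delta\sqrt d}.
$$
Put $m=m_{sd}$. Because $m_r$ is a martingale with $\mathbf E|m_r|^2\le1$, Cauchy–Schwarz gives
$$
\mathbf E\,\big||m|^2-M\big|\le2\sqrt{q(t,s+\delta,y)-q}.
$$
As $\mathbf E|m|^2=q$, these two bounds imply
$$
\mathbf E\,\big||m|^2-q\big|\le C\omega. \tag{8}
$$

Take two copies of the template together with the full observations, conditionally independent given $\mathcal G$. Call their posterior means $m,\tilde m$ and their posterior covariances $\Sigma,\tilde\Sigma$. Given both sets of observations, $\theta\cdot\tilde\theta$ has mean $m\cdot\tilde m$ and variance
$$
\mathrm{Tr}(\Sigma\tilde\Sigma)+\tilde m^\top\Sigma\tilde m+m^\top\tilde\Sigma m.
$$
Using $\mathbf E|m|^2\le1$, $\mathbf E\|\Sigma\|_F\le1$ and (2), we obtain
$$
\mathbf E\,|\theta\cdot\tilde\theta-m\cdot\tilde m|\le3(\mathbf E\|\Sigma\|_F)^{1/2}\le3(\partial_sq/d)^{1/4}.
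$$
Since $m\cdot\tilde m\le(|m|^2+|\tilde m|^2)/2$, this and (8) give $\mathbf E(\theta\cdot\tilde\theta-q)_+\le C\omega$.

For the full observations, $Q-q$ has mean zero, so $\mathbf E|Q-q|\le C\omega$ as well. Both claims now follow from $\|V\|_2\le\|V\|_1^{1/3}\|V\|_4^{2/3}$. ∎

**Proposition D.2.** *Fix $t$. Let $(s(z),y(z))$, $0\le z\le2\varepsilon$, be a curve of admissible parameters with $s(z)\le C\Lambda$. Suppose that $s(z)-z$ and $y(z)$ are nondecreasing. Then*
$$
\frac1\varepsilon\int_0^\varepsilon\omega^{1/3}\,dz\le Cd^{-1/20}.
$$

*Proof.* The function $\bar q(z)=q(t,s(z),y(z))$ is nondecreasing with values in $[0,1]$. For $z\le\varepsilon$ and $0\le h\le\delta$, monotonicity gives $q(t,s(z)+h,y(z))\le\bar q(z+h)$. In particular, $\partial_sq\le\bar q'$ almost everywhere. Hence
$$
\int_0^\varepsilon\big(q(t,s(z)+\delta,y(z))-\bar q(z)\big)\,dz\le\delta,\qquad\int_0^\varepsilon\partial_sq\,dz\le1.
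$$
By Jensen's inequality, the average of $\omega$ is at most
$$
\sqrt{\delta/\varepsilon}+\frac{C\Lambda}{\delta\sqrt d}+(\varepsilon d)^{-1/4}\le Cd^{-3/20}.
$$
One more application of Jensen's inequality proves the claim. ∎

## E Bayes Risk: Full Proof

### E.1 The Variational Formula

**Proposition E.1.** *Let $\Phi(b)=\max_q\{\Psi(q)+bq/2\}$. For $0\le b\le1$,*
$$
|F(1,b,0)-\Phi(b)|\le C\varepsilon.
$$

*Proof.* Consider paths $(1-\tau,s(\tau),y(\tau))$, $0\le\tau\le1$, starting from $s(0)=b+z$ and $y(0)=0$, where $z\in[0,2\varepsilon]$. By (5),
$$
2\frac{dF}{d\tau}=\dot s\dot y-(\mathbf ER-\dot s)(\mathbf EQ-\dot y)-\mathrm{Cov}(R,Q). \tag{9}
$$
We use two systems of differential equations:
$$
\begin{aligned}
\text{(i)}\quad&\dot y=x\ \text{ for a fixed }x\in[0,1),&&\dot s=\mathbf ER;\\
\text{(ii)}\quad&\dot y=\mathbf EQ,&&\dot s=\min\Big\{\Big(\frac{\mathbf EQ}{1-\mathbf EQ}-b\Big)_+,\ \Lambda\Big\}.
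\end{aligned}
$$
In each system the middle term of (9) vanishes.

The right-hand sides are Lipschitz, nonnegative, and nondecreasing in $(s,y)$. Thus solutions exist, are unique, and are nondecreasing in $z$ by the comparison principle. It follows that $s(\tau)-z=b+\int_0^\tau\dot s$ is also nondecreasing in $z$. Moreover $y(\tau)\le\tau$, and $s(\tau)\le C\Lambda$ by Proposition C.2. Proposition D.2 therefore applies at each $\tau$.

By Propositions C.2 and D.1, $|\mathrm{Cov}(R,Q)|\le C\Lambda\omega^{1/3}$. By (5), $|F(1,b+z,0)-F(1,b,0)|\le z/2$. Integrating (9) and averaging over $z\in[0,\varepsilon]$ shows that $F(1,b,0)$ is within $C\varepsilon$ of the average of
$$
T(z)=\psi(s(1))+A(y(1))-\frac12\int_0^1\dot s\dot y\,d\tau.
$$
We will use the elementary identity
$$
\min_{s\ge0}\{\psi(s)-sx/2\}=\frac{x+\ln(1-x)}2, \tag{10}
$$
where the minimum is attained at $s=x/(1-x)$.

*Lower bound.* On path (i), identity (10) gives
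$$
T(z)=\psi(s(1))+A(x)-\frac x2\,(s(1)-b-z)\ge\Psi(x)+\frac{bx}2.
$$
Choose $x$ to maximize the right-hand side.

*Upper bound.* On path (ii), convexity of $\psi$ and $A$ gives
$$
T(z)\le\frac z2+\int_0^1\Big[\psi(b+\dot s)+A(\dot y)-\frac{\dot s\dot y}2\Big]d\tau.
$$
We claim that the integrand is at most $\Phi(b)$. The second observation alone gives $\dot y\ge b/(1+b)$, so the positive part in (ii) has no effect.

If $\dot s<\Lambda$, then $b+\dot s=\dot y/(1-\dot y)$. By (10), the integrand equals $\Psi(\dot y)+b\dot y/2$.

If $\dot s=\Lambda$, then $\dot y\ge x_0:=(b+\Lambda)/(1+b+\Lambda)$. Because $A'\le\Lambda/2$, replacing $\dot y$ by $x_0$ does not decrease the integrand. After this replacement it equals $\Psi(x_0)+bx_0/2$. This proves the claim and the proposition. ∎

### E.2 Removing the Side Information and Proof of Theorem 3.1

The first assertion is Proposition E.1 with $b=0$. For the second, assume $\Lambda=d^{o(1)}$ and, without loss of generality, $\eta\le1$. We take $y=0$ and omit it from the notation.

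**Upper bound on $1-\mathrm{MMSE}$.** Let $0\le s\le\varepsilon$ and $h=\eta/2$. For large $d$, a maximizer $x$ in the definition of $\Phi(s+h)$ satisfies $\Psi(x)\ge\max\Psi-\eta$. Hence
$$
\Phi(s+h)-\Phi(s)\le hx/2\le hq_+(\eta)/2.
$$
Convexity of $F$ in $s$ and Proposition E.1 give
$$
q(1,s)\le\frac2h\big(F(1,s+h)-F(1,s)\big)\le q_+(\eta)+o(1).
$$
By Proposition D.2, we can choose such an $s$ with $\omega=o(1)$. Proposition D.1 with $\mathcal G=\sigma(X)$ then shows that, in the original model,
$$
\mathbf E\,(Q-q_+(\eta))_+\to0. \tag{11}
$$
Since $1-\mathrm{MMSE}=\mathbf EQ$, the upper bound follows.

**Lower bound on $1-\mathrm{MMSE}$.** Put $b=d^{-1/40}$ and $\nu=d^{-1/80}$, so that $\varepsilon=o(b)$ and $b=o(\nu)$. Define
$$
\Delta(t,s)=\mathbf E_{t,s}[RQ]-\mathbf E_{t,0}[RQ]\ge0.
$$
By (5),
$$
\int_{1-\nu}^1\Delta(t,s)\,dt\le2\big(F(1,s)-F(1,0)\big)\le s.
$$
Together with Proposition D.2, this shows that $\Delta+\Lambda\omega^{1/3}$ has average $o(1)$ over $[1-\nu,1]\times[b,b+\varepsilon]$. Fix a point $(t,s)$ in this rectangle where it is $o(1)$.

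Write $q,r$ for $\mathbf EQ,\mathbf ER$ at $(t,s)$, and $q_0,r_0$ for their values at $(t,0)$. We first bound $q$ from below, and then show that $q_0=q-o(1)$.

Apply Proposition E.1 with $a\sqrt t$ in place of $a$. This does not increase $\Lambda$, and it changes $\Psi$ uniformly by at most $\Lambda\nu/2=o(1)$. For large $d$, any maximizer $x_t$ of the modified $\Psi$ therefore satisfies $x_t\ge q_-(\eta)$. By convexity,
$$
q\ge\frac2s\big(F(t,s)-F(t,0)\big)\ge x_t-\frac{C\varepsilon}s\ge q_-(\eta)-o(1). \tag{12}
$$

Proposition D.1 gives $\|Q-q\|_2=o(1/\Lambda)$ at $(t,s)$, and $\|(Q-q)_+\|_2=o(1/\Lambda)$ at $(t,0)$. In each model, $\theta'\cdot\theta''$ has the same law as $Q$. Also $R\ge0$, $\|R\|_2\le C\Lambda$, and $\||\theta'|^2-1\|_2=\sqrt{2/d}$. Applying (7) in the two models yields
$$
q=tr(1-q)+o(1),\qquad q_0\ge tr_0(1-q)-o(1).
$$
The same overlap bounds, together with $\Delta=o(1)$, give
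$$
qr_0\ge\mathbf E_{t,0}[RQ]-o(1)=\mathbf E_{t,s}[RQ]-o(1)=qr-o(1).
$$
Combining these three relations,
$$
qq_0\ge t(1-q)\,qr_0-o(1)\ge t(1-q)\,qr-o(1)=q^2-o(1).
$$
Since $0\le q_0\le q$, we conclude that $(q-q_0)^2\le q(q-q_0)=o(1)$.

Finally, $1-\mathrm{MMSE}=q(1,0)\ge q_0$. With (12), this completes the proof. ∎

## F The Scalar Divergence and the Thresholds

### F.1 Proof of Theorem 4.1

Condition on the first coordinate being the shifted one. The likelihood ratio is $(W+S)/L$, where
$$
W=e^{\sqrt sG_1+s/2},\qquad S=\sum_{j=2}^Lw_j,\qquad w_j=e^{\sqrt sG_j-s/2},
$$
and the $G_j$ are independent standard Gaussians.

**The bounds (3).** Jensen's inequality in $S$ gives $\kappa(s)\le\mathbf E\ln(1+W/L)$. The upper bound follows from $\ln(1+e^x)\le x_++1$. For the lower bound, $\kappa\ge0$ and
$$
\kappa(s)=s/2-I(e_1;\sqrt s\,e_1+G)\ge s/2-\ln L.
$$

**The derivative.** By Proposition C.1, $2\kappa'(s)=\mathbf E[W/(W+S)]$. Also $f_L(s)=\mathbf E[W/(W+L)]$. Jensen's inequality and the independence of $W$ and $S$ give
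$$
f_L(s)\le2\kappa'(s)\le f_L(s)\,\mathbf E\max\{1,L/S\}.
$$
We show that the last factor tends to $1$ uniformly. Put $T=L^{1-c/2}$. On the stated range of $s$,
$$
\mathbf E\min\{w_j,T\}\ge\mathbf P[W\le T]=1-o(1),\qquad\mathbf E\min\{w_j,T\}^2\le T.
$$
For independent nonnegative $V_j$, the inequality $e^{-x}\le1-x+x^2/2$ and Chernoff's method give
$$
\mathbf P\Big[\sum_j(V_j-\mathbf EV_j)\le-x\Big]\le\exp\Big(-\frac{x^2}{2\sum_j\mathbf EV_j^2}\Big).
$$
Thus, for each fixed $h\in(0,1/2)$ and large $L$,
$$
\mathbf P[S\le(1-2h)L]\le\exp(-h^2L^{c/2}/2).
$$
By Jensen's inequality, $\mathbf E(L/S)^2\le4\mathbf Ew_2^{-2}=4e^{3s}\le4L^6$. Cauchy–Schwarz shows that the exceptional event contributes $o(1)$. Letting $h\to0$ proves the claim.

**Growth of $f_L$.** Let $\sigma(x)=1/(1+e^{-x})$, let $\mu=\ln L-s/2$, and let $V\sim N(-\mu,s)$ have density $\varphi$. Then $f_L=\mathbf E\sigma(V)$ and
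$$
f_L'=\tfrac12\mathbf E[\sigma'(V)+\sigma''(V)]=\mathbf E\big[\sigma(V)(1-\sigma(V))^2\big].
$$
For large $L$ we have $\mu\ge1$ and $\mu/s\ge c/2$. On $[-1,0]$, therefore, $\varphi\ge\varphi(0)$ and $\sigma(1-\sigma)^2\ge1/16$. This gives $\varphi(0)\le16f_L'$.

For $x>0$ we have $\varphi(x)\le\varphi(0)e^{-cx/2}$. For $x\le0$ we have $\sigma\le4\sigma(1-\sigma)^2$. Hence
$$
f_L\le4f_L'+\frac{2\varphi(0)}c\le\frac{36}c\,f_L'.\qquad∎
$$

### F.2 Proof of Theorem 4.2

In parts (a) and (c), $\Lambda$ is bounded, by (4) and by $2\kappa'\le1$ respectively. It then suffices to show that $\Psi$ converges uniformly to a continuous function with a unique maximizer $q^*$. Indeed, the limit tends to $-\infty$ at $1$, so $q_\pm(\eta)$ approach $q^*$ when first $d\to\infty$ and then $\eta\to0$.

With $V$ as above, Gaussian tilting gives
$$
f_L(s)=\frac{e^s}L\,\mathbf E[1-\sigma(V+s)]. \tag{13}
$$

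**(a)** For bounded $s$, the expectation in (13) tends to $1$ uniformly. Theorem 4.1 gives $L\kappa(s)\to(e^s-1)/2$ uniformly, which yields the stated limit of $2\Psi$.

The derivative of that limit has the sign of $\alpha-g(q)$, where
$$
g(q)=\frac{qe^{-a^2q}}{a^2(1-q)},\qquad\frac{g'(q)}{g(q)}=\frac1{q(1-q)}-a^2.
$$
For $a\le2$, $g$ increases strictly from $0$ to $\infty$, so $q^*=g^{-1}(\alpha)$.

For $a>2$, $g$ has two increasing branches separated by a decreasing one. Local maxima lie on the increasing branches. Only the lower branch is available for small $\alpha$, and only the upper branch for large $\alpha$. Where both are available, the value on the upper branch grows strictly faster in $\alpha$. The global maximum therefore switches branches exactly once.

**(b)** The risk is monotone in $n$, and $n_c\to\infty$. We may thus take $n\sim(1\pm\zeta)n_c$. By (4), $\Lambda=O(a^2\ln a)=d^{o(1)}$.

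Integrating the estimates of Theorem 4.1 gives, for large $L$,
$$
\kappa(a^2-h)\le2e^{-ch/36}\kappa(a^2),\qquad0\le h\le a^2.
$$
Put $q_1=1-a^{-2+\zeta}$. For either choice of $n$, it follows that
$$
\Psi(q)\le o(1)-q^2/4\qquad\text{uniformly for }q\le q_1. \tag{14}
$$

Suppose $n\sim(1-\zeta)n_c$. For $q\ge q_1$,
$$
\Psi(q)\le(1-\zeta+o(1))\ln a+\tfrac12-(1-\zeta/2)\ln a\to-\infty.
$$
Since $\Psi(0)=0$, bound (14) gives $q_+(\eta)\le2\sqrt\eta+o(1)$. Hence $\mathrm{MMSE}\to1$.

Suppose $n\sim(1+\zeta)n_c$, and put $q_2=1-a^{-2-\zeta}$. Convexity and (4) give $\kappa(a^2q_2)\ge(1-2a^{-\zeta})\kappa(a^2)$. Therefore
$$
\Psi(q_2)\ge(\zeta/2-o(1))\ln a\to\infty.
$$
By (14), $q_-(\eta)\ge q_1\to1$. Hence $\mathrm{MMSE}\to0$.

**(c)** By (3), $2\Psi$ converges uniformly to
$$
\alpha(q-1/\beta)_++q+\ln(1-q).
$$
This is the maximum of two strictly concave functions. The first, $q+\ln(1-q)$, has maximum $0$ at $q=0$. The second has maximum $\alpha(1-1/\beta)-\ln(1+\alpha)$ at $q=\alpha/(1+\alpha)$. That value is negative for $\alpha<\alpha_\beta$ and positive for $\alpha>\alpha_\beta$. This identifies $q^*$ and proves the claim about the risk.

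For $P_{\rm loc}$, regard the new sequence as one of $n+1$ observed sequences. This leaves $\alpha$ unchanged. Let $p\in\mathbb R^L$ be the posterior distribution of its informative position. Then
$$
P_{\rm loc}=\mathbf E\max_jp_j,\qquad\mathbf ER=(\alpha+o(1))\,\mathbf E|p|^2.
$$
From (11), $\mathbf EQ\to q^*$ and $\|Q\|_4\le C$, we get $Q\to q^*$ in $L^2$. Identity (7) then gives $\mathbf ER\to q^*/(1-q^*)$. Thus $\mathbf E|p|^2$ tends to $0$ below the threshold and to $1$ above it. The claim follows from $|p|^2\le\max_jp_j\le|p|$. ∎

### F.3 Proof of Corollary 4.3

By Theorem 4.1,
$$
\kappa(a^2)\sim\frac{f_L(a^2)}2\int_0^{a^2}\frac{f_L(a^2-h)}{f_L(a^2)}\,dh.
$$
The integrand is at most $e^{-(1-\beta)h/36}$, so we may take its limit at each fixed $h$.

For $s=a^2-h$, the variable $V+s$ in (13) has mean $(3\beta-1)\ln L-3h/2$ and variance of order $\ln L$. The expectation in (13) therefore tends to $1$ if $\beta<1/3$, and to $1/2$ if $\beta=1/3$. In both cases the integrand tends to $e^{-h}$. This gives $\kappa(a^2)\sim L^{2\beta-1}/2$ and $\kappa(a^2)\sim L^{-1/3}/4$, respectively.

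If $\beta>1/3$, then $\mu/s\to\lambda\in(0,1)$. Dominated convergence and Euler's reflection formula give
$$
f_L(s)=\frac{e^{-\mu^2/(2s)}}{\sqrt{2\pi s}}\int_{\mathbb R}\sigma(x)\,e^{-\mu x/s-x^2/(2s)}\,dx\sim\frac{e^{-\mu^2/(2s)}}{\sqrt{2\pi s}}\cdot\frac\pi{\sin\pi\lambda}.
$$
The derivative of $\mu^2/(2s)$ in $s$ tends to $-\lambda(1+\lambda)/2$. Hence $f_L(a^2-h)/f_L(a^2)\to e^{-h\lambda(1+\lambda)/2}$, and
$$
\kappa(a^2)\sim\frac{\pi\,L^{-(1-\beta)^2/(4\beta)}}{\lambda(1+\lambda)\sin(\pi\lambda)\,a\sqrt{2\pi}}.
$$
Substitute these estimates and $\ln a\sim\frac12\ln\ln L$ into $n_c$. ∎

## G Low-Degree Estimators: Proof of Theorem 5.1

The sum of all tokens, divided by $\sqrt{nL}$, equals $\sqrt{\gamma d}\,\theta+G$. Its best multiple has risk $1/(1+\gamma)$. It remains to prove the upper bound on $1-\mathrm{MMSE}_{\le D}$.

**The cumulant bound.** We use the following result of Schramm and Wein (2022, Theorem 2.2). Let $X=S+Z$, where $Z$ is standard Gaussian and independent of $(x,S)$, and all moments of $(x,S)$ are finite. Every polynomial $P$ of degree at most $D$ with $\mathbf EP(X)^2=1$ satisfies
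$$
\big(\mathbf E[xP(X)]\big)^2\le\sum_{m=0}^D\frac1{m!}\sum_{i_1,\dots,i_m}\mathrm{cum}(x,S_{i_1},\dots,S_{i_m})^2.
$$
Here $\mathrm{cum}$ is the joint cumulant, and we have written their sum over multi-indices as a sum over ordered tuples.

Apply this with $S_{rj}=au_r\theta_j$ and $x=\theta_{j_0}$, and sum over $j_0$. We obtain
$$
1-\mathrm{MMSE}_{\le D}\le\sum_{m=0}^D\frac{\|K_m\|^2}{m!}, \tag{15}
$$
where $K_m$ is the tensor with entries $\mathrm{cum}(\theta_{j_0},S_{r_1j_1},\dots,S_{r_mj_m})$ and the norm is Euclidean.

**Conditioning on the positions.** Given $u$, the arguments of this cumulant are centered and jointly Gaussian. By the law of total cumulance (Brillinger, 1969), only pairings of the $m+1$ arguments contribute. Hence $K_m=0$ unless $m=2k+1$.

In that case $K_m$ is a sum of $(2k+1)!!$ tensors. Each is $a^{2k+1}d^{-(k+1)}$ times $k+1$ Kronecker deltas in the column indices, times a permutation of
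$$
U_k(r_0,\dots,r_{2k})=\mathrm{cum}\big(u_{r_0},\,u_{r_1}u_{r_2},\,\dots,\,u_{r_{2k-1}}u_{r_{2k}}\big).
$$
The product of deltas has squared norm $d^{k+1}$. Since $((2k+1)!!)^2/(2k+1)!\le2^k$, the triangle inequality gives
$$
\frac{\|K_{2k+1}\|^2}{(2k+1)!}\le\frac{2^ka^{4k+2}}{d^{k+1}}\,\|U_k\|^2. \tag{16}
$$

**Counting tuples.** Suppose $(r_0,\dots,r_{2k})$ contains $v$ distinct tokens, belonging to $b\le v$ distinct sequences.

A product of coordinates of $u$ involving $h$ distinct tokens has expectation $0$ or $L^{-h}$. Every product of moments in the moment–cumulant formula is therefore at most $L^{-v}$. The absolute coefficients in that formula sum to the number of ordered partitions of $k+1$ objects with the first object in the first block. This number is at most $(k+1)^k$. Thus
$$
|U_k(r_0,\dots,r_{2k})|\le(k+1)^kL^{-v}.
$$

The cumulant vanishes if its arguments split into two nonempty groups involving disjoint sets of sequences. Otherwise, starting from $u_{r_0}$, we can list the arguments so that each adds at most one new sequence. Nonzero entries therefore have $1\le b\le k+1$.

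Among such tuples, there are at most $(k+1)^{2k}$ equality patterns of sequences and at most $(2k+1)^{2k}$ equality patterns of tokens. Each pair of patterns is realized by at most $n^bL^v$ tuples. Moreover,
$$
n^bL^v\cdot L^{-2v}\le(n/L)^b\le\frac nL\max\{1,n/L\}^k.
$$
Using $2k+1\le D$, we conclude that
$$
\|U_k\|^2\le D^{6k}\,\frac nL\,\max\{1,n/L\}^k.
$$
The right-hand side of (16) is then at most $\gamma\xi^k$. Summing over $k$ in (15) gives $1-\mathrm{MMSE}_{\le D}\le\gamma/(1-\xi)$. ∎
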